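\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\haus}{haus}
\DeclareMathOperator*{\Limsup}{Lim\,sup}
\def\R{\mathbb R}
\def\B{\mathbb B}
\def\E{\mathrm E}
\def\cS{\mathcal S}
\def\cD{\mathcal D}
\def\cN{\mathcal N}
\def\cK{\mathcal K}
\def\cO{\mathcal O}
\def\ox{\bar x}
\def\oy{\bar y}
\def\oz{\bar z}
\def\ow{\bar w}
\def\fa{\mathsf a}
\def\fb{\mathsf b}
\def\fp{\mathsf p}
\def\fw{\mathsf w}
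\def\fx{\mathsf x}
\def\fy{\mathsf y}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\dm{\,d\mu}
\def\Tn{T_{na}}

\begin{document}
\title{Sensitivity Analysis of Stochastic Constraint and Variational Systems under Lipschitz Continuity in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate limiting coderivatives of solution maps to constraint and variational systems defined by Aumann integrals. The estimates of Mordukhovich and P\'erez-Aros require convex values, inner semicompactness of a selection mapping in $L^1$, and an integrable quasi-Lipschitzian property. We remove the first two assumptions and weaken the third to uniform integrability of difference quotients together with differentiability almost everywhere. When the Lipschitz moduli at the reference point are integrable, uniform integrability is necessary and sufficient for the estimates to hold over all measurable subsets. For integrands that are only Lipschitzian in the mean, and may be discontinuous, the estimates hold with an additional singular term, which we compute for switching integrands. For two classes of systems with nonatomic measures we also prove that the resulting stability condition characterizes Lipschitzian stability under small random perturbations, with the exact bound.
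\end{abstract}

\section{Introduction}

Many feasible and stationary point maps of stochastic optimization have the form
\begin{equation}\label{VS}
S(x):=\big\{z\in\R^q\;\big|\;0\in\E_\Phi(x,z)+G(x,z)\big\},\qquad \E_\Phi(x,z):=\int_T\Phi_t(x,z)\dm,
\end{equation}
where $\Phi$ is a random multifunction and $G$ is a deterministic one. These {\em stochastic variational systems} include the {\em stochastic constraint systems}
\begin{equation}\label{CS}
F(x):=\big\{z\in\R^q\;\big|\;\E_\Phi(x,z)\cap\cK\ne\emptyset,\ (x,z)\in\cO\big\}.
\end{equation}
Lipschitzian stability and metric regularity of such maps are determined by their limiting coderivatives \cite{m06,rw}. The task of sensitivity analysis is to estimate these coderivatives through the data.

Mordukhovich and P\'erez-Aros did this in \cite[Theorems~4.2 and 5.2]{mp}, using their coderivative Leibniz rule from \cite{mp3}. Under a qualification condition they showed that each $x^*\in D^*S(\ox,\oz)(z^*)$ satisfies
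\begin{equation}\label{old}
(x^*,-z^*)\in\int_TD^*\Phi_t\big(\ox,\oz,\fy(t)\big)(y^*)\dm+D^*G(\ox,\oz,-\oy)(y^*)
\end{equation}
for some vector $y^*$ and some integrable selection $\fy$ of $\Phi_t(\ox,\oz)$ with integral $\oy\in-G(\ox,\oz)$. Besides integrable boundedness, they assume that $\Phi$ has {\em convex values} on the nonatomic part of $\mu$, that the mapping of selections with a prescribed integral is {\em inner semicompact} in the norm of $L^1$, and that $\Phi$ is {\em integrably quasi-Lipschitzian}. Inner semicompactness can fail even for segments with $C^1$ endpoints (Example~\ref{ex}). The quasi-Lipschitzian property forces almost all scenarios in the nonatomic part to be Lipschitzian on a common neighborhood, which excludes the subdifferential of the newsvendor cost (Example~\ref{news}). To our knowledge, these are still the most general estimates available for \eqref{VS} and \eqref{CS}.

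For scalar integrands, Leibniz rules under an integrable Lipschitz constant are given in \cite[Theorem~2.7.2]{cl}, \cite[Lemma~6.18]{m06}, and \cite{xy}. Correa, Hantoute, and P\'erez-Aros \cite{chp} treat non-Lipschitzian scalar integrands under a Lipschitz-like condition involving a cone. Uniform integrability of difference quotients is the classical condition for exchanging ordinary derivatives and expectations, and surface terms produced by jumps are familiar from derivatives of probability functions \cite{ur}.

The {\em main goal} of this paper is to determine the assumptions that \eqref{old} really needs and to find its substitute when they fail. We work with the support function of $\Phi_t$ in place of the sequential calculus of \cite{mp3}. Two known tools are essential: the passage from coderivative to Hamiltonian inclusions due to Rockafellar \cite{r96} and Ioffe \cite{io}, and Artstein's Fatou lemma \cite{ar}. Integrable boundedness is retained throughout.

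Section~\ref{s2} collects the background. Section~\ref{s3} proves a {\em Leibniz rule with a singular term} for integrands that are Lipschitzian in the mean and differentiable almost everywhere. The singular term vanishes under uniform integrability of difference quotients.

Section~\ref{s4} contains the {\em main result}, Theorem~\ref{main}, on systems \eqref{VS} and \eqref{CS}. It implies both theorems of \cite{mp} without convexity and inner semicompactness, under a strictly weaker Lipschitzian assumption, and with a minimum condition added to the conclusion.

Section~\ref{s5} shows that this result is {\em sharp} in two respects. For integrands with integrable pointbased Lipschitz moduli, uniform integrability is necessary for \eqref{old} to hold over all measurable subsets of $T$. For two classes of systems, the estimate is exact under small random perturbations. Section~\ref{s6} computes the singular term for a class of {\em nonsmooth stochastic programs}.

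\section{Preliminaries from generalized differentiation and integration}\label{s2}

We write $|\cdot|$ for the Euclidean norm, $\B_r(x)$ for closed balls, and $\B$ for the closed unit ball.

\subsection{Coderivatives and Lipschitzian stability}

Let $\widehat N(x;C)$ and $N(x;C)$ be the regular and limiting normal cones \cite{m06,rw}, both empty if $x\notin C$. The limiting coderivative of $F\colon\R^n\rightrightarrows\R^m$ is
\[
D^*F(x,y)(y^*):=\big\{x^*\;\big|\;(x^*,-y^*)\in N((x,y);\gph F)\big\},
\]
and $\widehat D^*F$ is defined likewise from $\widehat N$. The mapping $F$ is {\em Lipschitz-like} around $(x,y)\in\gph F$ if $F(u)\cap V\subset F(u')+\ell|u-u'|\B$ for some $\ell\ge0$, some neighborhood $V$ of $y$, and all $u,u'$ near $x$. The infimum of such $\ell$ is $\lip F(x,y)\in[0,\infty]$. Taking $V=\R^m$ defines the modulus $\lip F(x)$ for $x\in\dom F$. Metric regularity of $F$ is equivalent to the Lipschitz-like property of $F^{-1}$. We use the following facts, in which graphs are closed over a neighborhood of the reference point.

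\begin{itemize}
\item[(F1)] $F$ is Lipschitz-like around $(x,y)$ if and only if $D^*F(x,y)(0)=\{0\}$, and
\[
\lip F(x,y)=\sup\big\{|x^*|\;\big|\;x^*\in D^*F(x,y)(y^*),\ |y^*|\le1\big\}.
\]
If $F$ is locally bounded at $x$, then $\lip F(x)=\sup_{y\in F(x)}\lip F(x,y)$. See \cite[Theorem~9.40]{rw} and \cite[Theorem~1.42]{m06}.

\item[(F2)] Let $F=F_1+\dots+F_k$ and $y\in F(x)$. Suppose that $F_2,\dots,F_k$ are locally bounded at $x$, and that they are Lipschitz-like around $(x,y_i)$ for every decomposition $y=\sum_iy_i$ with $y_i\in F_i(x)$. Then every element of $D^*F(x,y)(y^*)$ belongs to $\sum_iD^*F_i(x,y_i)(y^*)$ for some such decomposition \cite[Theorem~10.41]{rw}.

\item[(F3)] If $0\in F(x)$ and $0\in D^*F(x,0)(y^*)$ holds only for $y^*=0$, then $N(x;F^{-1}(0))\subset\bigcup_{y^*}D^*F(x,0)(y^*)$ \cite[Theorem~6.14]{rw}.

\item[(F4)] Let $f$ be locally Lipschitzian, and let $\Omega$ be a set of differentiability points of full Lebesgue measure. The Clarke subdifferential $\partial_Cf(u)$ is the convex hull of the limits of $\nabla f(u_k)$ with $\Omega\ni u_k\to u$. Its support function is Clarke's directional derivative $f^\circ(u;\cdot)$, and $\partial_Cf$ has closed graph \cite[Section~2.1 and Theorem~2.5.1]{cl}.
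\end{itemize}
For an arbitrary function $f$, we denote by $\partial_Bf(u)$ the set of limits of $\nabla f(u_k)$ along points $u_k\to u$ of Fr\'echet differentiability. The mapping $\partial_Bf$ has closed graph.

\subsection{Random multifunctions and their integrals}

Let $(T,\mathcal A,\mu)$ be a complete finite measure space. Split $T$ into its nonatomic part $\Tn$ and at most countably many atoms $A_1,A_2,\dots$, and put $T^j:=\bigcup_{i>j}A_i$. The Aumann integral of a multifunction is the set of integrals of its integrable selections. We use the measurable selection and projection theorems \cite[Theorems~III.22 and III.23]{cv} and two further facts.
\begin{itemize}
\item[(F5)] The Aumann integral over a nonatomic space of any multifunction with values in $\R^d$ is convex. This is a consequence of Lyapunov's theorem; see \cite{au}.
\item[(F6)] If $f_k\colon T\to\R^d$ are uniformly integrable and $\int_Tf_k\dm\to v$, then there is an integrable $f$ such that $\int_Tf\dm=v$ and $f(t)$ is a cluster point of $\{f_k(t)\}$ for a.e.\ $t$ \cite{ar}.
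\end{itemize}

Let $\Phi\colon T\times\R^n\rightrightarrows\R^m$ be a {\em set-valued normal integrand}, which means that $t\mapsto\gph\Phi_t$ is measurable and closed-valued. Put $\E_A(x):=\int_A\Phi_t(x)\dm$ for $A\in\mathcal A$, so that $\E_\Phi=\E_T$, and
\[
\cS_\Phi(x,y):=\Big\{\fy\in L^1(T,\R^m)\;\Big|\;\fy(t)\in\Phi_t(x)\text{ a.e.},\ \int_T\fy\dm=y\Big\}.
\]
Our {\em standing assumption} at the reference point $\ox\in\dom\E_\Phi$ is that for some $\rho>0$ and $\kappa\in L^1$,
\begin{equation}\label{bd}
\Phi_t(x)\subset\kappa(t)\B\quad\text{for all }x\in\B_\rho(\ox),\ t\in T.
\end{equation}
By (F6), each $\E_A$ then has compact graph over $\B_\rho(\ox)$. For $x\in\B_\rho(\ox)$ define
\[
h_t(x,p):=\inf\big\{\la p,y\ra\;\big|\;y\in\Phi_t(x)\big\},\qquad h(x,p):=\int_{\Tn}h_t(x,p)\dm.
\]
The function $h_t(x,p)$ is jointly measurable \cite[Proposition~14.47]{rw}. Where finite, it is concave, positively homogeneous, and $\kappa(t)$-Lipschitzian in $p$. If $A\subset\Tn$ and $x,x'\in\dom\E_A\cap\B_\rho(\ox)$, then $\E_A(x)$ is convex and $\min_{y\in\E_A(x)}\la p,y\ra=\int_Ah_t(x,p)\dm$. Hence the Hausdorff distance is
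\begin{equation}\label{haus}
\haus\big(\E_A(x),\E_A(x')\big)=\max_{|p|\le1}\Big|\int_A\big[h_t(x,p)-h_t(x',p)\big]\dm\Big|.
\end{equation}

\section{Lipschitzian properties and a Leibniz rule for random multifunctions}\label{s3}

We first introduce our assumptions and compare them with the earlier ones. Then we evaluate the coderivative of $\E_\Phi$.

\subsection{Lipschitz continuity in the mean}

Two properties from \cite{mp3,mp} serve for comparison. The integrand is {\em integrably locally Lipschitzian} at $\ox$ if there are $\eta>0$ and $\ell\in L^1$ such that $\Phi_t(x)\subset\Phi_t(x')+\ell(t)|x-x'|\B$ for a.e.\ $t$ and all $x,x'\in\B_\eta(\ox)$. It is {\em integrably quasi-Lipschitzian} around $(\ox,\bar\fy)$, where $\bar\fy\in\cS_\Phi(\ox,\oy)$, if there are $\eta>0$ and $\ell\in L^1$ such that
\begin{equation}\label{quasi}
D^*\Phi_t\big(\fx(t),\fy(t)\big)\big(\fp(t)\big)\subset\ell(t)|\fp(t)|\B\quad\text{a.e.}
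\end{equation}
whenever $\|\fx-\ox\|_\infty\le\eta$, $\|\fy-\bar\fy\|_1\le\eta$, $\fy(t)\in\Phi_t(\fx(t))$ a.e., and $\fp\in L^\infty$.

\begin{definition}\label{def}
{\bf(i)} $\Phi$ is {\em Lipschitzian in the mean} at $\ox$ if there are $\eta\in(0,\rho]$, $L\ge0$, $j_0\in\mathbb N$, and $\ell\in L^1$ such that $\B_\eta(\ox)\subset\dom\Phi_t$ for a.e.\ $t\in\Tn$ and
\begin{gather}
\int_{\Tn}|h_t(x,p)-h_t(x',p)|\dm\le L|p|\,|x-x'|\quad\text{for }x,x'\in\B_\eta(\ox),\ p\in\R^m,\label{mean}\\
\lip\E_A(\ox)\le\int_A\ell\dm\quad\text{for all measurable }A\subset T^{j_0}.\label{tail}
\end{gather}

{\bf(ii)} $\Phi$ is {\em equi-integrably Lipschitzian} at $\ox$ if, in addition, for every $\ve>0$ there is $\delta\in(0,\eta]$ such that
\begin{equation}\label{equi}
\int_A|h_t(x,p)-h_t(x',p)|\dm\le\ve|p|\,|x-x'|
\end{equation}
whenever $A\subset\Tn$, $\mu(A)<\delta$, $x,x'\in\B_\delta(\ox)$, and $p\in\R^m$.

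{\bf(iii)} $\Phi$ is {\em almost differentiable} at $\ox$ if for a.e.\ $t\in\Tn$ there is a neighborhood $U_t$ of $\ox$ such that $h_t$ is Fr\'echet differentiable at Lebesgue almost every point of $U_t\times\R^m$.
\end{definition}

Condition \eqref{tail} is void if there are finitely many atoms. Property (iii) involves no uniformity in $t$. By Rademacher's theorem it holds if $\lip\Phi_t(\ox)<\infty$ a.e. Under (i), it also holds if the mappings $\Phi_t$ are semialgebraic, whether continuous or not.

\begin{proposition}\label{compare}
Suppose that $\Phi$ is integrably locally Lipschitzian at $\ox$, or that it is integrably quasi-Lipschitzian around $(\ox,\bar\fy)$ for one selection $\bar\fy$. Then $\Phi$ is equi-integrably Lipschitzian and almost differentiable at $\ox$. In the second case, $\Phi$ is integrably locally Lipschitzian on $\Tn\cup T^j$ for some $j$, and $\Phi_t$ is Lipschitz-like around $(\ox,\bar\fy(t))$ for a.e.\ $t\in T$.
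\end{proposition}

\begin{proof}
Assume \eqref{quasi} with $\eta\le\rho$. The last assertion follows from (F1) by taking $(\fx,\fy,\fp)=(\ox,\bar\fy,0)$. Let $A\in\mathcal A$ satisfy $2\int_A\kappa\dm\le\eta$. We claim that for a.e.\ $t\in A$,
\[
D^*\Phi_t(x,y)(p)\subset\ell(t)|p|\B\quad\text{whenever }|x-\ox|<\eta,\ y\in\Phi_t(x),\ |p|\le1.
\]
The coderivative is graph measurable \cite[Proposition~3.2]{mp3}. So the set of $t\in A$ violating the claim is measurable, and violating triples $(x,y,p)$ can be selected measurably on it. Extend them by $(\ox,\bar\fy(t),0)$ to the rest of $T$. The resulting functions are admissible in \eqref{quasi}, and so the violating set is null.

By (F1), $\lip\Phi_t(x)\le\ell(t)$ at every $x\in\dom\Phi_t$ in the open $\eta$-ball. The domain is thus open in this ball. It is also relatively closed by \eqref{bd} and contains $\ox$, so it is the whole ball. Therefore $\Phi_t$ is $\ell(t)$-Lipschitzian there. For large $j$, finitely many such sets $A$ cover $\Tn\cup T^j$.

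In both cases $\Phi$ is now integrably locally Lipschitzian on $\Tn\cup T^j$. This gives \eqref{tail} by measurable selection of nearest points. It also gives $|h_t(x,p)-h_t(x',p)|\le\ell(t)|p||x-x'|$ near $\ox$, from which \eqref{mean}, \eqref{equi}, and almost differentiability follow.
\end{proof}

The next example shows that the properties in Definition~\ref{def} imply none of the three assumptions of \cite{mp}.

\begin{example}\label{ex}
Let $T=[0,1]$ with Lebesgue measure, and let $\ox=0\in\R$.

{\bf(a)} Put $\Phi_t(x):=\{(u,ux^3\sin(2\pi t/x))\mid |u|\le1\}$, extended to $x=0$ by continuity. This integrand is integrably locally Lipschitzian. For $x_k=1/k$ and $y_k=(0,2/(\pi k^3))$, the set $\cS_\Phi(x_k,y_k)$ has a single element, whose first component is $\operatorname{sign}\sin(2\pi kt)$. These functions have no subsequence converging in $L^1$, so $\cS_\Phi$ is not inner semicompact at the origin. Restricting $u$ to $\{-1,1\}$ destroys convexity as well.

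{\bf(b)} Put $\Phi_t(x):=\{|x-t|^{1/2}\}$. Since $\int_A\frac12|u-t|^{-1/2}dt\le\sqrt{2\mu(A)}$ for all $u$, this integrand is equi-integrably Lipschitzian. It is almost differentiable. By Proposition~\ref{compare} it is not quasi-Lipschitzian, because $\Phi_t$ is not Lipschitzian on $[-\eta,\eta]$ when $t<\eta$.
\end{example}

\subsection{Coderivative Leibniz rule with a singular term}

Two lemmas connect coderivatives and support functions.

\begin{lemma}\label{grad}
Let $|x-\ox|<\rho$. If $h_t$ is differentiable at $(x,p)$ with gradient $(a,y)$, then $y\in\Phi_t(x)$, $\la p,y\ra=h_t(x,p)$, and $a\in\widehat D^*\Phi_t(x,y)(p)$. Consequently, $(a,y)\in\partial_Bh_t(x,p)$ implies that $y\in\Phi_t(x)$ and $a\in D^*\Phi_t(x,y)(p)$.
\end{lemma}

\begin{proof}
Any minimizer of $\la p,\cdot\ra$ on the compact set $\Phi_t(x)$ is a supergradient of $h_t(x,\cdot)$ at $p$, and so equals $y$. For $y'\in\Phi_t(x')$ we get
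\[
\la p,y'-y\ra\ge h_t(x',p)-h_t(x,p)=\la a,x'-x\ra+o(|x'-x|).
\]
This proves the first assertion. The second follows by taking limits.
\end{proof}

The next lemma is a form of the dualization theorems in \cite{r96,io}. We include a short proof.

\begin{lemma}\label{dual}
Let $F$ be Lipschitzian near $\ox$ with nonempty compact convex values, and put $f(x,p):=\min_{y\in F(x)}\la p,y\ra$. If $x^*\in D^*F(\ox,v)(y^*)$, then $\la y^*,v\ra=f(\ox,y^*)$ and $(x^*,v)\in\partial_Cf(\ox,y^*)$.
\end{lemma}

\begin{proof}
Both conclusions are preserved under limits, so it suffices to consider $a\in\widehat D^*F(x,y)(p)$ with $x$ near $\ox$. The vector $-p$ is normal to the convex set $F(x)$ at $y$, whence $\la p,y\ra=f(x,p)$. Fix $\ve>0$. For $x'$ close to $x$,
\begin{equation}\label{glob}
\la p,y'-y\ra+\ve|y'-y|\ge\la a,x'-x\ra-\ve|x'-x|\quad\text{for all }y'\in F(x').
\end{equation}
Indeed, for some $\delta>0$ this holds by definition when $|y'-y|\le\delta$. For the other $y'$, the left side is at least $f(x',p)-f(x,p)+\ve\delta$, which tends to $\ve\delta$ as $x'\to x$.

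Fix $(d,e)\in\R^n\times\R^m$ and take $x'=x+sd$ with small $s\in(0,\ve)$. The left side of \eqref{glob} is the maximum of $\la p',y'-y\ra$ over $p'\in\B_\ve(p)$. By the minimax theorem, some $p'\in\B_\ve(p)$ satisfies
\[
f(x+sd,p')-\la p',y\ra\ge s\la a,d\ra-\ve s|d|.
\]
Since $f(x,p'-se)\le\la p'-se,y\ra$, we obtain
\[
\frac{f(x+sd,p')-f(x,p'-se)}{s}\ge\la a,d\ra+\la y,e\ra-\ve|d|.
\]
Letting $\ve\downarrow0$ gives $f^\circ((x,p);(d,e))\ge\la a,d\ra+\la y,e\ra$. Thus $(a,y)\in\partial_Cf(x,p)$.
\end{proof}

We now define the two terms of the Leibniz rule. The {\em integral term} $I_\Phi(\ox,\oy)(y^*)$ is the set of integrals $\int_T\fa\dm$ of those $\fa\in L^1(T,\R^n)$ for which some $\fy\in\cS_\Phi(\ox,\oy)$ satisfies
\begin{equation}\label{I}
\begin{aligned}
&(\fa(t),\fy(t))\in\partial_Bh_t(\ox,y^*),\quad\la y^*,\fy(t)\ra=h_t(\ox,y^*)&&\text{a.e.\ on }\Tn,\\
&\fa(t)\in D^*\Phi_t(\ox,\fy(t))(y^*)&&\text{a.e.\ on }T\setminus\Tn.
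\end{aligned}
\end{equation}
By Lemma~\ref{grad}, it is contained in the set used in \cite{mp3,mp}:
\begin{equation}\label{Iold}
I_\Phi(\ox,\oy)(y^*)\subset\bigcup_{\fy\in\cS_\Phi(\ox,\oy)}\int_TD^*\Phi_t(\ox,\fy(t))(y^*)\dm.
\end{equation}

Let $\Phi$ be Lipschitzian in the mean. Then $h$ is locally Lipschitzian on $U:=\operatorname{int}\B_\eta(\ox)\times\R^m$. For $u=(x,p)\in U$ and $M\in\mathbb N$ put
\begin{gather*}
\cD(u):=\{t\in\Tn\mid h_t\text{ is differentiable at }u\},\qquad\cD_M(u):=\{t\in\cD(u)\mid|\nabla_xh_t(u)|\le M\},\\
c_M(u):=\nabla_xh(u)-\int_{\cD_M(u)}\nabla_xh_t(u)\dm.
\end{gather*}
The set $\{(t,u)\mid t\in\cD(u)\}$ and the gradient on it are measurable for the completed product of $\mu$ and Lebesgue measure. Indeed, upper limits of coordinate difference quotients with steps $1/k$ give a measurable candidate for the gradient, and the suprema of the relative remainders over balls of radius $1/k$ are measurable by the projection theorem. Thus $c_M$ is defined a.e.\ and is measurable. Fatou's lemma, applied to \eqref{mean} in each coordinate direction, gives
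\begin{equation}\label{L1}
\int_{\cD(u)}|\nabla_xh_t(u)|\dm\le nL|p|,\qquad|c_M(u)|\le(n+1)L|p|.
\end{equation}
Let $C_M(u)$ be the set of essential cluster values of $c_M$ at $u$. In other words, $\gph C_M$ is the support in $U\times\R^n$ of the image of Lebesgue measure under $u\mapsto(u,c_M(u))$. Hence $C_M$ has closed graph and nonempty values, and $c_M(u)\in C_M(u)$ for a.e.\ $u$. The {\em singular term} is
\begin{equation}\label{J}
J_\Phi(\ox)(y^*):=\co\Limsup_{M\to\infty}C_M(\ox,y^*),
\end{equation}
where $\Limsup$ is the Painlev\'e--Kuratowski outer limit. This bounded set records the part of $\nabla_xh$ that comes from jumps or from very steep scenarios.

\begin{theorem}\label{leib}
Let $\Phi$ be Lipschitzian in the mean and almost differentiable at $\ox$, and let $\oy\in\E_\Phi(\ox)$. If $\mu$ has atoms, assume that
\begin{equation}\label{atoms}
\Phi_t\text{ is Lipschitz-like around }(\ox,\fy(t))\text{ a.e.\ on }T\setminus\Tn,\text{ for each }\fy\in\cS_\Phi(\ox,\oy).
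\end{equation}
Then $\E_\Phi$ is Lipschitz-like around $(\ox,\oy)$, and
\begin{equation}\label{rule}
D^*\E_\Phi(\ox,\oy)(y^*)\subset I_\Phi(\ox,\oy)(y^*)+J_\Phi(\ox)(y^*)\quad\text{for all }y^*\in\R^m.
\end{equation}
If $\Phi$ is equi-integrably Lipschitzian at $\ox$, then $J_\Phi(\ox)(y^*)=\{0\}$ for all $y^*$.
\end{theorem}

\begin{proof}
Fix $y^*$, and write $\bar u:=(\ox,y^*)$ and $J:=J_\Phi(\ox)(y^*)$.

{\em Step 1: a set of good points.} For $j>1/\eta$, let $R_j$ be the set of $t\in\Tn$ such that $h_t$ is differentiable a.e.\ on $\B_{1/j}(\ox)\times\R^m$. These sets are measurable and increase to $\Tn$ up to a null set. By Fubini's theorem there is a set $\Omega\subset U$ of full measure such that for every $u=(x,p)\in\Omega$ the vectors $c_M(u)$ are defined and belong to $C_M(u)$ for all $M$, and $\mu(R_j\setminus\cD(u))=0$ whenever $|x-\ox|\le1/j$. Together with \eqref{L1}, this yields for $u\in\Omega$
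\begin{equation}\label{small}
\mu(\Tn\setminus\cD(u))\to0\ \text{ as }u\to\bar u,\qquad\mu(\cD(u)\setminus\cD_M(u))\le nL|p|/M.
\end{equation}

{\em Step 2: the Clarke subdifferential of $h$.} We prove that
\begin{equation}\label{clarke}
\partial_Ch(\bar u)\subset\int_{\Tn}\partial_Bh_t(\bar u)\dm+J\times\{0\}.
\end{equation}
The right side is convex by (F5). By (F4) it suffices to consider $(a,v)=\lim\nabla h(u_k)$ with $\Omega\ni u_k\to\bar u$. Put $(\fa_k(t),\fy_k(t)):=\nabla h_t(u_k)$ on $\cD(u_k)$, and let these functions vanish elsewhere on $\Tn$. The difference quotients of $h_t$ in $p$ are bounded by $\kappa(t)$. Hence $|\fy_k|\le\kappa$ and, by dominated convergence and \eqref{small},
\begin{equation}\label{ppart}
\Big|\nabla_ph(u_k)-\int_{\Tn}\fy_k\dm\Big|\le\int_{\Tn\setminus\cD(u_k)}\kappa\dm\to0.
\end{equation}
The sequence $\{\fa_k\}$ is bounded in $L^1$, and we truncate it as in the classical biting lemma. After a diagonal extraction, for each $M$ we have
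\[
c_M(u_k)\to c^M\in C_M(\bar u),\qquad\beta_{k,M}:=\int_{\{|\fa_k|\le M\}}|\fa_k|\dm\to\beta_M\quad\text{as }k\to\infty.
\]
By \eqref{L1}, $\beta_M$ increases to a finite limit $\beta$, and there are integers $M_i\ge2^i$ with $c^{M_i}\to c\in J$. Choose increasing indices $k_i$ such that
\[
|c_{M_i}(u_{k_i})-c^{M_i}|\le\frac1i,\qquad\mu(\Tn\setminus\cD(u_{k_i}))\le2^{-i},\qquad\max_{N\le M_i}|\beta_{k_i,N}-\beta_N|\le\frac1{M_i}.
\]
Let $\fb_i$ equal $\fa_{k_i}$ on $\cD_{M_i}(u_{k_i})$ and vanish elsewhere. The integral of $|\fb_i|$ over $\{|\fb_i|>N\}$ is zero if $N\ge M_i$. Otherwise it equals $\beta_{k_i,M_i}-\beta_{k_i,N}\le\beta-\beta_N+2/N$. Thus $\{\fb_i\}$ is uniformly integrable. Moreover,
\[
\int_{\Tn}\fb_i\dm=\nabla_xh(u_{k_i})-c_{M_i}(u_{k_i})\to a-c.
\]
By \eqref{small} and the Borel--Cantelli lemma, for a.e.\ $t\in\Tn$ we have $(\fb_i(t),\fy_{k_i}(t))=\nabla h_t(u_{k_i})$ for all large $i$. All cluster points of these pairs therefore lie in $\partial_Bh_t(\bar u)$. Now (F6) and \eqref{ppart} give $(a-c,v)\in\int_{\Tn}\partial_Bh_t(\bar u)\dm$, which proves \eqref{clarke}.

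{\em Step 3: the nonatomic part.} By \eqref{haus} and \eqref{mean}, $\E_{\Tn}$ is $L$-Lipschitzian near $\ox$ with compact convex values. Let $a\in D^*\E_{\Tn}(\ox,v)(y^*)$. Lemma~\ref{dual} and \eqref{clarke} provide $c\in J$ and an integrable selection $(\fa,\fy)$ of $\partial_Bh_t(\bar u)$ on $\Tn$ with integral $(a-c,v)$. Lemma~\ref{grad} gives $\fy(t)\in\Phi_t(\ox)$, so $\la y^*,\fy(t)\ra\ge h_t(\bar u)$. The two sides have the same integral because $\la y^*,v\ra=h(\bar u)$. Hence the first line of \eqref{I} holds.

{\em Step 4: the atoms.} On $A_i$ the integrand coincides a.e.\ with one mapping $\Phi_i$. Put $\mu_i:=\mu(A_i)$. For $j\ge j_0$ we have
\[
\E_\Phi=\E_{\Tn}+\sum_{i\le j}\mu_i\Phi_i+\E_{T^j}.
\]
Each corresponding decomposition of $\oy$ comes from a member of $\cS_\Phi(\ox,\oy)$. So (F2) applies by \eqref{tail} and \eqref{atoms}. Given $x^*\in D^*\E_\Phi(\ox,\oy)(y^*)$, we find a member of $\cS_\Phi(\ox,\oy)$ with integral $v_j$ over $\Tn$ and values $y_{ji}$ on $A_i$, and vectors
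\[
a_j\in D^*\E_{\Tn}(\ox,v_j)(y^*),\qquad a_{ji}\in D^*\Phi_i(\ox,y_{ji})(y^*)\quad(i\le j),
\]
such that
\begin{equation}\label{sum}
\Big|x^*-a_j-\sum_{i\le j}\mu_ia_{ji}\Big|\le|y^*|\int_{T^j}\ell\dm.
\end{equation}
For $y^*=0$ this gives $x^*=0$, so $\E_\Phi$ is Lipschitz-like by (F1).

In general, pass to a diagonal subsequence along which $v_j\to v\in\E_{\Tn}(\ox)$ and $y_{ji}\to y_i\in\Phi_i(\ox)$ for every $i$. By \eqref{bd}, $v+\sum_i\mu_iy_i=\oy$. Thus \eqref{atoms} applies at each $(\ox,y_i)$, and $\{a_{ji}\}_j$ is bounded for each $i$. Since also $|a_j|\le L|y^*|$, we may suppose that
\[
a_j\to a\in D^*\E_{\Tn}(\ox,v)(y^*),\qquad a_{ji}\to a^i\in D^*\Phi_i(\ox,y_i)(y^*).
\]
For $i>j_0$, condition \eqref{tail} gives the summable bound $\mu_i|a_{ji}|\le|y^*|\int_{A_i}\ell\dm$. Passing to the limit in \eqref{sum}, we obtain $x^*=a+\sum_i\mu_ia^i$ with an absolutely convergent series. Applying Step~3 to $(a,v)$ proves \eqref{rule}.

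{\em Step 5: vanishing of the singular term.} Take $\ve$ and $\delta$ from \eqref{equi}. By \eqref{small}, for all large $M$ and all $u=(x,p)\in\Omega$ near $\bar u$ we have $|x-\ox|<\delta$ and $\mu(\Tn\setminus\cD_M(u))<\delta$. Fix such $M$ and $u$ and a unit vector $d$. Put
\[
\sigma_k(t):=k\big[h_t(x+d/k,p)-h_t(x,p)\big],\qquad Q_k:=\{t\in\cD_M(u)\mid|\sigma_k(t)|\le M+1\}.
\]
Every $t\in\cD_M(u)$ lies in $Q_k$ for all large $k$, so $\mu(\Tn\setminus Q_k)<\delta$ eventually. Bounded convergence on $Q_k$ and \eqref{equi} yield
\[
\la c_M(u),d\ra=\lim_{k\to\infty}\int_{\Tn\setminus Q_k}\sigma_k\dm\le\ve|p|.
\]
Hence $C_M(\bar u)\subset\ve|y^*|\B$ for all large $M$, and so $J=\{0\}$.
\end{proof}

\section{Sensitivity analysis for stochastic variational and constraint systems}\label{s4}

Consider \eqref{VS}, where $\Phi\colon T\times\R^{n+q}\rightrightarrows\R^m$ is a normal integrand and $G\colon\R^{n+q}\rightrightarrows\R^m$ has closed graph. Fix $\ow=(\ox,\oz)\in\gph S$. The standing assumption \eqref{bd} and the constructions of Section~\ref{s3} now refer to the variable $w=(x,z)$. Put $Y:=\E_\Phi(\ow)\cap(-G(\ow))$ and
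\[
\cN(y^*):=\bigcup_{\oy\in Y}\Big[I_\Phi(\ow,\oy)(y^*)+J_\Phi(\ow)(y^*)+D^*G(\ow,-\oy)(y^*)\Big],\qquad\cN:=\bigcup_{y^*\in\R^m}\cN(y^*).
\]
The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $\Phi$ be Lipschitzian in the mean and almost differentiable at $\ow$, and let \eqref{atoms} hold at $(\ow,\oy)$ for all $\oy\in Y$. Assume the qualification condition
\begin{equation}\label{QC}
0\in\cN(y^*)\ \Longrightarrow\ y^*=0.
\end{equation}
Then $(x^*,-z^*)\in\cN$ whenever $x^*\in D^*S(\ox,\oz)(z^*)$, and
\begin{equation}\label{lambda}
\lip S(\ox,\oz)\le\lambda:=\sup\big\{|x^*|\;\big|\;(x^*,-z^*)\in\cN,\ |z^*|\le1\big\}.
\end{equation}
Furthermore:
\begin{itemize}
\item[\rm(i)] $S$ is Lipschitz-like around $\ow$ if $(x^*,0)\in\cN$ implies $x^*=0$.
\item[\rm(ii)] $S$ is metrically regular around $\ow$ if $(0,z^*)\in\cN$ implies $z^*=0$.
\item[\rm(iii)] If $\Phi$ is equi-integrably Lipschitzian at $\ow$, then $J_\Phi$ can be omitted. In this case every $x^*\in D^*S(\ox,\oz)(z^*)$ satisfies \eqref{old} with some $y^*$, $\oy\in Y$, and $\fy\in\cS_\Phi(\ow,\oy)$ such that $\fy(t)$ minimizes $\la y^*,\cdot\ra$ over $\Phi_t(\ow)$ for a.e.\ $t\in\Tn$.
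\end{itemize}
\end{theorem}

\begin{proof}
Put $\Psi:=\E_\Phi+G$. Since $\E_\Phi$ has compact graph over a ball around $\ow$, the graph of $\Psi$ over this ball is closed, and $\gph S=\Psi^{-1}(0)$ is locally closed. By Theorem~\ref{leib}, $\E_\Phi$ is Lipschitz-like around $(\ow,\oy)$ for each $\oy\in Y$. Thus (F2) and \eqref{rule} give $D^*\Psi(\ow,0)(y^*)\subset\cN(y^*)$. By \eqref{QC} we can apply (F3), which yields $N(\ow;\gph S)\subset\cN$. Estimate \eqref{lambda} and assertions (i) and (ii) follow from (F1) applied to $S$ and $S^{-1}$. Assertion (iii) follows from the last part of Theorem~\ref{leib}, from \eqref{I}, and from Lemma~\ref{grad}.
\end{proof}

Next we specialize the theorem to constraint systems.

\begin{corollary}\label{con}
Let $F$ be given by \eqref{CS} with closed sets $\cK\subset\R^m$ and $\cO\subset\R^{n+q}$, and let $\ow\in\gph F$. Then Theorem~\ref{main} holds for $F$ with $Y=\E_\Phi(\ow)\cap\cK$ and
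\[
\cN(y^*)=\bigcup_{\oy\in Y:\ y^*\in N(\oy;\cK)}\Big[I_\Phi(\ow,\oy)(y^*)+J_\Phi(\ow)(y^*)+N(\ow;\cO)\Big].
\]
\end{corollary}

\begin{proof}
Define $G$ by $\gph G:=\cO\times(-\cK)$. Then $S=F$. The set $D^*G(\ow,-\oy)(y^*)$ equals $N(\ow;\cO)$ if $y^*\in N(\oy;\cK)$, and it is empty otherwise.
\end{proof}

\begin{corollary}
Theorems~3.4, 4.2, and 5.2 of \cite{mp} remain true when the convexity of the values of $\Phi$ and the inner semicompactness of $\cS_\Phi$ are both deleted from their hypotheses.
\end{corollary}

\begin{proof}
By Proposition~\ref{compare}, the remaining hypotheses imply that $\Phi$ is equi-integrably Lipschitzian and almost differentiable and satisfies \eqref{atoms}. Theorem~3.4 of \cite{mp} asserts the Lipschitz-like property of $\E_\Phi$ and so follows from Theorem~\ref{leib}. The qualification condition of \cite[Theorem~5.2]{mp} says that the right side of \eqref{old} contains $0$ only for $y^*=0$. It implies \eqref{QC} by \eqref{Iold}. For \cite[Theorem~4.2]{mp}, let $y^*\in N(\oy;\cK)$ and $a\in I_\Phi(\ow,\oy)(y^*)\cap(-N(\ow;\cO))$. The second condition in \cite[(4.3)]{mp} gives $a=0$, and the first then gives $y^*=0$. So \eqref{QC} holds again. Apply Theorem~\ref{main}(iii) and Corollary~\ref{con}.
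\end{proof}

\section{Sharpness of the assumptions and of the estimates}\label{s5}

The first subsection gives a converse to Theorem~\ref{main}(iii). The second gives a converse to Theorem~\ref{main}(i).

\subsection{Necessity of equi-integrability}

Assume only that the Lipschitz moduli of the scenarios at the reference point have an integrable bound. The neighborhoods on which the scenarios are Lipschitzian may depend on $t$ arbitrarily. Since singular contributions from different parts of $T$ can cancel, we ask when the estimates hold over every measurable subset of $T$.

\begin{theorem}\label{nec}
Let $\Phi\colon T\times\R^n\rightrightarrows\R^m$ satisfy \eqref{bd}, and let $\lip\Phi_t(\ox)\le\ell(t)$ a.e.\ for some $\ell\in L^1$. The following are equivalent:
\begin{itemize}
\item[\rm(a)] $\Phi$ is equi-integrably Lipschitzian at $\ox$.
\item[\rm(b)] For every $A\in\mathcal A$, every $q$, every closed-graph $G$, and every solution $(\ox,\oz)$ of $0\in\E_A(x)+G(x,z)$, estimate \eqref{old} holds with $A$ in place of $T$, provided that its right side contains $0$ only for $y^*=0$.
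\item[\rm(c)] For every $A\in\mathcal A$, $y\in\E_A(\ox)$, and $y^*\in\R^m$,
\[
D^*\E_A(\ox,y)(y^*)\subset\bigcup_\fy\int_AD^*\Phi_t(\ox,\fy(t))(y^*)\dm,
\]
where $\fy$ ranges over the selections of $\Phi_t(\ox)$ on $A$ with integral $y$.
\item[\rm(d)] $\lip\E_A(\ox)\le\int_A\ell\dm$ for every $A\in\mathcal A$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Property (a) passes to the integrand $(x,z)\mapsto\Phi_t(x)$ on $A$. Almost differentiability and \eqref{atoms} hold because $\lip\Phi_t(\ox)<\infty$ a.e. Apply Theorem~\ref{main}(iii) and \eqref{Iold}.

(b)$\Rightarrow$(c). Take $q=m$ and $G(x,z):=\{-z\}$, so that the solution map is $\E_A$. The $z$-component of the right side of \eqref{old} is $-y^*$. Hence the qualification condition holds, and \eqref{old} reduces to (c).

(c)$\Rightarrow$(d). By (F1), $D^*\Phi_t(\ox,y)(y^*)\subset\ell(t)|y^*|\B$ for all $y\in\Phi_t(\ox)$. Integrate and apply (F1) to $\E_A$.

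(d)$\Rightarrow$(a). Condition \eqref{tail} is immediate. Since $\lip\E_\Phi(\ox)<\infty$, the domain of $\E_\Phi$ contains a ball $\B_\eta(\ox)$ with $\eta\le\rho$. For a.e.\ $t$, the domain of $\Phi_t$ contains a fixed countable dense subset of this ball. By \eqref{bd} and closedness of the graph, it contains the whole ball.

To prove \eqref{equi} we adapt the category argument of the Vitali--Hahn--Saks theorem. Suppose that \eqref{equi} fails for some $\ve>0$. Then there are points $x_k\ne x_k'$ tending to $\ox$, unit vectors $p_k$, and sets $Q_k\subset\Tn$ with $\mu(Q_k)\to0$ such that
\begin{equation}\label{bad}
\int_{Q_k}|\sigma_k|\dm>\ve,\qquad\text{where }\ \sigma_k(t):=\frac{h_t(x_k,p_k)-h_t(x_k',p_k)}{|x_k-x_k'|}.
\end{equation}
The measurable subsets of $\Tn$, modulo null sets, form a complete metric space under $\mu(A\triangle A')$. By (d) and \eqref{haus}, the closed sets
\[
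\mathcal F_N:=\Big\{A\;\Big|\;\Big|\int_A\sigma_k\dm\Big|\le\frac\ve4\ \text{ for all }k\ge N\Big\},\quad N\in\mathbb N,
\]
cover the nonempty open set $\{A\mid\int_A\ell\dm<\ve/4\}$. By Baire's theorem, some $\mathcal F_N$ contains a ball with center $A'$ and radius $\delta>0$. If $\mu(Q)<\delta$ and $k\ge N$, then
\[
\Big|\int_Q\sigma_k\dm\Big|=\Big|\int_{A'\cup Q}\sigma_k\dm-\int_{A'\setminus Q}\sigma_k\dm\Big|\le\frac\ve2.
\]
Splitting $Q$ according to the sign of $\sigma_k$ gives $\int_Q|\sigma_k|\dm\le\ve$, contrary to \eqref{bad}. This proves \eqref{equi}. Finally, \eqref{mean} follows on a smaller ball by using \eqref{equi} with $\ve=1$ on a finite partition of $\Tn$ into sets of small measure.
\end{proof}

\subsection{Exactness under random perturbations}

We return to the setting of Section~\ref{s4} and allow small affine changes of variables in each scenario. For
\[
\pi=(\xi,B,b)\in L^\infty(T,\R^{n+q})\times L^\infty(T,\R^{m\times m})\times\R^m,
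\]
let $S^\pi$ be the solution map of
\begin{equation}\label{pert}
0\in b+\int_T(\mathrm{Id}+B(t))\,\Phi_t\big(w+\xi(t)\big)\dm+G(w),\qquad w=(x,z).
\end{equation}
Convergence $\pi\to0$ is understood in norm.

\begin{theorem}\label{exact}
Let $\mu$ be nonatomic, let $\Phi$ be integrably locally Lipschitzian at $\ow$, and let \eqref{QC} hold. Assume one of the following:
\begin{itemize}
\item[\rm(a)] $\gph G=\cO\times(-\cK)$, where $\cO$ is closed and $\cK$ is closed and convex.
\item[\rm(b)] Almost all $\Phi_t$ are single-valued on a fixed neighborhood of $\ow$.
\end{itemize}
Then
\begin{equation}\label{eq}
\cN=\Limsup_{\pi\to0,\ w\to\ow}N(w;\gph S^\pi),\qquad\lambda=\limsup_{\substack{\pi\to0,\ w\to\ow\\ w=(x,z)\in\gph S^\pi}}\lip S^\pi(x,z).
\end{equation}
In particular, the condition in Theorem~\ref{main}{\rm(i)} is necessary and sufficient for the moduli of $S^\pi$ to be uniformly bounded near $\ow$ for all small $\pi$.
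\end{theorem}

\begin{proof}
Here $J_\Phi=\{0\}$. For $w$ near $\ow$, every $(a,y)\in\partial_Bh_t(w,p)$ satisfies
\begin{equation}\label{Bprop}
|a|\le\ell(t)|p|,\quad|y|\le\kappa(t),\quad\la p,y\ra=h_t(w,p),\quad(sa,y)\in\partial_Bh_t(w,sp)\ \text{ for }s>0.
\end{equation}
This follows from Lemma~\ref{grad} and from the Lipschitz continuity and homogeneity of $h_t$.

{\em The outer limit is contained in $\cN$.} Let $\pi_k=(\xi_k,B_k,b_k)\to0$, $w_k\to\ow$, and $N(w_k;\gph S^{\pi_k})\ni w_k^*\to w^*$. For large $k$, the integrand in \eqref{pert} is normal, integrably bounded, and integrably locally Lipschitzian at $w_k$. Its function $h_t$ is
\[
(w,p)\mapsto h_t\big(w+\xi_k(t),(\mathrm{Id}+B_k(t))^\top p\big).
\]
For this system at $w_k$, either \eqref{QC} fails or the conclusion of Theorem~\ref{main} holds. In both cases, after rescaling, there are $\alpha_k\ge0$ and $y_k^*$ with $\alpha_k+|y_k^*|=1$, and integrable functions $\fa_k,\fy_k$, such that
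\begin{gather*}
(\fa_k(t),\fy_k(t))\in\partial_Bh_t\big(w_k+\xi_k(t),(\mathrm{Id}+B_k(t))^\top y_k^*\big)\quad\text{a.e.},\\
\alpha_kw_k^*-\int_T\fa_k\dm\in D^*G(w_k,-v_k)(y_k^*),\qquad v_k:=b_k+\int_T(\mathrm{Id}+B_k)\fy_k\dm.
\end{gather*}
The pairs $(\fa_k,\fy_k)$ have a common integrable bound by \eqref{Bprop}. Along a subsequence their integrals converge, $\alpha_k\to\alpha$, and $y_k^*\to y^*$. By (F6) and the closedness of the graphs of $\partial_Bh_t$ and $N(\cdot;\gph G)$, we get $\alpha w^*\in\cN(y^*)$. Since $\alpha+|y^*|=1$, condition \eqref{QC} forces $\alpha>0$. Hence $w^*\in\cN(y^*/\alpha)$.

{\em The set $\cN$ is contained in the outer limit.} Let $w^*=\int_T\fa\dm+g^*$, where
\[
(\fa(t),\fy(t))\in\partial_Bh_t(\ow,y^*)\ \text{ a.e.},\qquad\int_T\fy\dm=\oy\in Y,\qquad g^*\in D^*G(\ow,-\oy)(y^*).
\]
Choose $(w_k,v_k,g_k^*,y_k^*)\to(\ow,\oy,g^*,y^*)$ with $g_k^*\in\widehat D^*G(w_k,-v_k)(y_k^*)$. In case (a) we take $v_k=\oy$, $y_k^*=y^*$, and $g_k^*\in\widehat N(w_k;\cO)$. We may suppose that the vectors $y_k^*$ are either all zero or all nonzero. We claim that there are measurable functions $\fw_k,\fp_k,\fa_k,\fy_k$ and numbers $\ve_k\to0$ with the following properties:
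\begin{itemize}
\item $\|\fw_k-\ow\|_\infty\to0$, $\|\fp_k-y_k^*\|_\infty\le\ve_k|y_k^*|$, and $(\fa_k,\fy_k)\to(\fa,\fy)$ in $L^1$.
\item For a.e.\ $t$, the point $\fy_k(t)$ minimizes $\la\fp_k(t),\cdot\ra$ over $\Phi_t(\fw_k(t))$, and $h_t(\cdot,\fp_k(t))$ is differentiable at $\fw_k(t)$ with gradient $\fa_k(t)$.
\end{itemize}
If $y^*\ne0$, select differentiability points $(\fw_k(t),\fp_k(t))$ of $h_t$ within $1/k$ of $(\ow,y^*)$ whose gradients $(\fa_k(t),\fy_k(t))$ are within $1/k$ of $(\fa(t),\fy(t))$, and use Lemma~\ref{grad}. Measurable selection applies because continuity of $h_t$ makes the differentiability set and the gradient product measurable. If $y^*=0$, then $\fa=0$. When all $y_k^*$ vanish, take $(\fw_k,\fp_k,\fa_k,\fy_k):=(\ow,0,0,\fy)$. The remaining possibility $0\ne y_k^*\to0$ occurs only in case (b). There select any differentiability points with $|\fw_k(t)-\ow|\le1/k$ and $|\fp_k(t)-y_k^*|\le|y_k^*|/k$. Their gradients satisfy $|\fa_k|\le\ell|\fp_k|$ and $|\fy_k-\fy|\le\ell/k$. This proves the claim.

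Define $\pi_k$ by
\[
\xi_k(t):=\fw_k(t)-w_k,\qquad B_k(t):=\frac{y_k^*(\fp_k(t)-y_k^*)^\top}{|y_k^*|^2},\qquad b_k:=v_k-\int_T(\mathrm{Id}+B_k)\fy_k\dm,
\]
with $B_k:=0$ if $y_k^*=0$. Then $\pi_k\to0$, $(\mathrm{Id}+B_k)^\top y_k^*=\fp_k$, and $w_k\in\gph S^{\pi_k}$. Fix a large $k$. For $w\in\gph S^{\pi_k}$ near $w_k$, take $v\in-G(w)$ such that $v-b_k$ belongs to the integral in \eqref{pert}. By dominated convergence,
\[
\la y_k^*,v-v_k\ra\ge\int_T\big[h_t(w+\xi_k,\fp_k)-h_t(\fw_k,\fp_k)\big]\dm=\Big\la\int_T\fa_k\dm,w-w_k\Big\ra+o(|w-w_k|).
\]
On the other hand,
\[
\la g_k^*,w-w_k\ra+\la y_k^*,v-v_k\ra\le o(|w-w_k|).
\]
In case (a) this holds because $w\in\cO$ and $\la y^*,v-\oy\ra\le0$ by convexity of $\cK$. In case (b) it follows from the definition of $\widehat D^*G$, since $|v-v_k|=O(|w-w_k|)$. The two inequalities show that $\int_T\fa_k\dm+g_k^*\in\widehat N(w_k;\gph S^{\pi_k})$. These vectors tend to $w^*$, which proves the first equality in \eqref{eq}. In particular, $\cN$ is a closed cone.

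{\em The exact bound.} Let $\lambda'$ be the upper limit in \eqref{eq}. If $\lambda'<\infty$, then (F1) and the first equality give $|x^*|\le\lambda'|z^*|$ for all $(x^*,-z^*)\in\cN$. Thus $\lambda\le\lambda'$. If $0<\gamma<\lambda'$, then (F1) provides unit normals $(x_k^*,-z_k^*)$ to perturbed graphs, along some $\pi_k\to0$ and $w_k\to\ow$, with $|x_k^*|>\gamma|z_k^*|$. A cluster point of them lies in $\cN$ and shows that $\lambda\ge\gamma$. Hence $\lambda=\lambda'$. Since $\cN$ is a closed cone, $\lambda$ is finite exactly when the condition in Theorem~\ref{main}(i) holds.
\end{proof}

\section{Applications to nonsmooth stochastic optimization}\label{s6}

Subdifferentials of nonsmooth costs jump across surfaces whose position is random. We compute the singular term for a model of this situation.

Let $(\Theta,\nu)$ be a complete finite measure space, and let $r_\theta$ be continuous, uniformly bounded probability densities on $\R$ that depend measurably on $\theta$. Equip $T:=\Theta\times\R$ with the completion $\mu$ of $r_\theta(s)\,ds\,\nu(d\theta)$, which is nonatomic. Let $\Phi^+$ and $\Phi^-$ be normal integrands on $\Theta$ that are nonempty-valued, bounded by $\kappa(\theta)$, and $\ell(\theta)$-Lipschitzian on $\B_\rho(\ow)$, where $\kappa,\ell\in L^1(\nu)$. Denote their functions $h_t$ by $h^\pm_\theta$. Let $g_\theta$ be $C^1$ functions, measurable in $\theta$, with uniformly bounded gradients on $\B_\rho(\ow)$. On this ball define the {\em switching integrand}
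\begin{equation}\label{sw}
\Phi_{(\theta,s)}(w):=\begin{cases}\Phi^+_\theta(w)&\text{if }g_\theta(w)>s,\\ \Phi^-_\theta(w)&\text{if }g_\theta(w)<s,\\ \co\big(\Phi^+_\theta(w)\cup\Phi^-_\theta(w)\big)&\text{if }g_\theta(w)=s.\end{cases}
\end{equation}

\begin{proposition}\label{switch}
The integrand \eqref{sw} is Lipschitzian in the mean and almost differentiable at $\ow$. Moreover, $J_\Phi(\ow)(y^*)=\{\chi(\ow,y^*)\}$, where
\[
\chi(w,p):=\int_\Theta r_\theta\big(g_\theta(w)\big)\big[h^+_\theta(w,p)-h^-_\theta(w,p)\big]\nabla g_\theta(w)\,d\nu.
\]
\end{proposition}

\begin{proof}
For a.e.\ $t=(\theta,s)$ we have $s\ne g_\theta(\ow)$, so $\Phi_t$ coincides near $\ow$ with one of the mappings $\Phi_\theta^\pm$. This gives almost differentiability. The difference $|h_t(w,p)-h_t(w',p)|$ is at most $2\kappa(\theta)|p|$ if $s$ lies between $g_\theta(w)$ and $g_\theta(w')$, and at most $\ell(\theta)|p||w-w'|$ otherwise. Integration gives \eqref{mean}.

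Let $P_\theta$ be the distribution function of $r_\theta$. Then
\[
h(w,p)=\int_\Theta\Big[P_\theta(g_\theta(w))\,h^+_\theta(w,p)+\big(1-P_\theta(g_\theta(w))\big)h^-_\theta(w,p)\Big]d\nu.
\]
For a.e.\ $u=(w,p)$, both functions $h_\theta^\pm$ are differentiable at $u$ for a.e.\ $\theta$. The product rule and dominated convergence give $\nabla_wh(u)=\int_T\nabla_wh_t(u)\dm+\chi(u)$. Therefore
\[
|c_M(u)-\chi(u)|\le|p|\int_{\{\ell|p|>M\}}\ell\,d\nu.
\]
The right side tends to zero as $M\to\infty$, uniformly for bounded $p$, and $\chi$ is continuous. The formula now follows from \eqref{J}.
\end{proof}

Theorem~\ref{main} thus applies to \eqref{sw} with all terms expressed through the data. We finish with stationary point maps of the kind studied in \cite[Section~7]{mp}.

\begin{example}\label{news}
Consider the costs
\[
f_{(\theta,s)}(x,z):=\varphi_\theta(x,z)+\max\{g_\theta(x,z)-s,0\},
\]
where $\varphi_\theta$ and $g_\theta$ are measurable in $\theta$ and of class $C^2$, with first and second derivatives uniformly bounded near $\ow$. The partial subdifferential $\Phi_t:=\partial_zf_t$ has the form \eqref{sw} with $\Phi^-_\theta=\nabla_z\varphi_\theta$ and $\Phi^+_\theta=\nabla_z\varphi_\theta+\nabla_zg_\theta$. Hence, under \eqref{QC}, Theorem~\ref{main} estimates the coderivative of the solution map of $0\in\int_T\partial_zf_t(x,z)\dm+G(x,z)$, with
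\[
J_\Phi(\ow)(y^*)=\Big\{\int_\Theta r_\theta\big(g_\theta(\ow)\big)\la\nabla_zg_\theta(\ow),y^*\ra\nabla g_\theta(\ow)\,d\nu\Big\}.
\]

The singular term cannot be dropped. Take the newsvendor cost $f_s(x,z)=\max\{z-s,0\}-xz$ and $G\equiv\{0\}$. Let $s$ have distribution function $P$ and a bounded continuous density $r$, with $\ox=P(\oz)$ and $r(\oz)>0$. Then $\gph S=\{(x,z)\mid x=P(z)\}$, and
\[
I_\Phi(\ow,0)(y^*)=\{(-y^*,0)\},\qquad J_\Phi(\ow)(y^*)=\{(0,r(\oz)y^*)\}.
\]
The set $\cN$ is exactly the normal line to $\gph S$ at $\ow$, and \eqref{lambda} gives the exact modulus $1/r(\oz)$. In contrast, the right side of \eqref{old} is $\{(-y^*,0)\}$, so \eqref{old} fails for every $z^*\ne0$. This happens although its qualification condition holds, the values of $\Phi$ are convex and bounded, and $\lip\Phi_s(\ow)=1$ for a.e.\ $s$.
\end{example}

\begin{thebibliography}{99}

\bibitem{ar} Artstein, Z.: A note on Fatou's lemma in several dimensions. J. Math. Econom. {\bf 6}, 277--282 (1979)

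\bibitem{au} Aumann, R.J.: Integrals of set-valued functions. J. Math. Anal. Appl. {\bf 12}, 1--12 (1965)

\bibitem{cv} Castaing, C., Valadier, M.: Convex Analysis and Measurable Multifunctions. Springer, Berlin (1977)

\bibitem{cl} Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

\bibitem{chp} Correa, R., Hantoute, A., P\'erez-Aros, P.: Sequential and exact formulae for the subdifferential of nonconvex integral functionals. arXiv:1803.05521 (2018)

\bibitem{io} Ioffe, A.D.: Euler--Lagrange and Hamiltonian formalisms in dynamic optimization. Trans. Amer. Math. Soc. {\bf 349}, 2871--2900 (1997)

\bibitem{m06} Mordukhovich, B.S.: Variational Analysis and Generalized Differentiation, I and II. Springer, Berlin (2006)

\bibitem{mp3} Mordukhovich, B.S., P\'erez-Aros, P.: Generalized Leibniz rules and Lipschitzian stability for expected-integral mappings. arXiv:2101.06711 (2021)

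\bibitem{mp} Mordukhovich, B.S., P\'erez-Aros, P.: Sensitivity analysis of stochastic constraint and variational systems via generalized differentiation. arXiv:2112.05571 (2021)

\bibitem{r96} Rockafellar, R.T.: Equivalent subgradient versions of Hamiltonian and Euler--Lagrange equations in variational analysis. SIAM J. Control Optim. {\bf 34}, 1300--1314 (1996)

\bibitem{rw} Rockafellar, R.T., Wets, R.J-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{ur} Uryasev, S.: Derivatives of probability functions and some applications. Ann. Oper. Res. {\bf 56}, 287--311 (1995)

\bibitem{xy} Xu, H., Ye, J.J.: Necessary optimality conditions for two-stage stochastic mathematical programs with equilibrium constraints. SIAM J. Optim. {\bf 20}, 1685--1715 (2010)

\end{thebibliography}
\end{document}
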